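# On the Difference Set and the Convergence of von Neumann's Alternating Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$, $B$ be closed convex nonempty subsets of a real Hilbert space, and let $v$ be the point of least norm in the closure of $B-A$. Bauschke and Borwein proved that alternating projections converge linearly if $0$ is interior to $B-A$ relative to its closed affine hull. We prove that they converge in norm as soon as $v$ lies in the *algebraic* intrinsic core of $B-A$. We also show that both conditions are exact. Among all closed convex pairs with difference set $(B-A)\times\ell_2$, linear convergence is guaranteed if and only if $v$ lies in the relative interior of $B-A$, and norm convergence if and only if $v$ lies in its algebraic intrinsic core. In between, no rate is guaranteed. The norm convergence theorem extends to finitely many sets with a common point.

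**Mathematics Subject Classifications (2020):** 47H09, 47J26, 46C05, 52A07, 90C25.

**Key words:** Alternating projections, Hilbert space, intrinsic core, displacement vector, Fejér monotonicity, norm convergence, arbitrarily slow convergence.

## 1. Introduction and Notation

Let $A$, $B$ be closed convex nonempty subsets of a real Hilbert space $X$, with projections $P_A$, $P_B$. A starting point $x$ generates the *von Neumann sequences*
$$b_0:=x,\qquad a_n:=P_Ab_{n-1},\qquad b_n:=P_Ba_n\qquad(n\ge1).$$
As in Bauschke and Borwein [2], we call $v:=P_{\overline{B-A}}(0)$ the *displacement vector*, and we put $E:=A\cap(B-v)$. The sets intersect exactly when $v=0$ and $E\ne\emptyset$.

FACTS 1.1 ([2, Facts 1.1 and 1.2]; proofs in [3]).

(i) $E=\operatorname{Fix}(P_AP_B)$, and $b_n-a_n\to v$.

(ii) If $v\notin B-A$, then $\|a_n\|,\|b_n\|\to\infty$.

(iii) If $v\in B-A$, then $a_n\rightharpoonup e$ and $b_n\rightharpoonup e+v$ for some $e\in E$.

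So the position of $v$ in the difference set decides whether there is weak convergence. We ask what it says about stronger modes of convergence.

For a convex set $D$, write $\operatorname{cone}D:=\bigcup_{t\ge0}tD$, let $\operatorname{ri}D$ be the interior of $D$ relative to its *closed* affine hull, and let
$$\operatorname{icr}D:=\{p\in D:\ \operatorname{cone}(D-p)\text{ is a linear subspace, closed or not}\}$$
be the *algebraic intrinsic core*. Then
$$\operatorname{ri}D\subseteq\operatorname{icr}D\subseteq D\subseteq\overline D .$$
The set denoted by $\operatorname{icore}D$ in [2] is our $\operatorname{ri}D$. The main convergence theorem of that paper reads as follows.

FACT 1.2 ([2, Corollary 4.5]). If $0\in\operatorname{ri}(B-A)$, then the von Neumann sequences converge linearly.

Its proof passes through bounded linear regularity; for the necessity of such regularity conditions for an individual pair, see Luke, Teboulle and Thao [14]. Without further hypotheses, norm convergence can fail, as Hundal [10] discovered (see also [6, 12, 15]).

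A second group of positive results relies on symmetry instead of regularity. Norm convergence holds for subspaces (von Neumann [18]) and for symmetric sets (Baillon, Bruck and Reich [1]). Borodin and Kopecká [7] extended this to sets that are *quasi-symmetric* about a common point; such a point lies in $\operatorname{icr}A\cap\operatorname{icr}B$. This is the closest earlier work that we know. It does not contain Fact 1.2, because many sets, such as the positive cone of $\ell_2$, have empty intrinsic core. Nor does Fact 1.2 contain von Neumann's theorem, because a sum of two closed subspaces need not be closed.

We show that the single condition $v\in\operatorname{icr}(B-A)$ gives norm convergence in all these cases, and in new ones. We also show that nothing more can be deduced from the difference set, in a sense made precise in Section 4. The plan is this.

Section 2 interprets the condition in terms of faces and derives a uniform version of it.

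Section 3 contains the norm convergence theorem.

Section 4 contains the main result, Theorem 4.1. The four possible positions of $v$ in the chain of inclusions above correspond exactly to four guarantees: linear convergence, norm convergence at no prescribed rate, weak convergence, and divergence.

Section 5 gives a pair of cones to which our theorem applies, although the pair is neither boundedly regular nor quasi-symmetric.

Section 6 treats finitely many sets.

We write $B_X$ for the closed unit ball, $d(x,C)$ for the distance from $x$ to $C$, and $\sigma_K(y):=\sup\langle K,y\rangle$ for the support function of $K$. Projections are nonexpansive and satisfy *Kolmogorov's criterion* $\langle C-P_Cx,\,x-P_Cx\rangle\le0$. *Linear convergence* means $\|a_n-\lim a_k\|\le\beta\kappa^n$, where $\beta\geq 0$ and $\kappa<1$ may depend on the starting point.

## 2. On the Intrinsic Core of the Difference Set

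We first reduce to intersecting sets.

LEMMA 2.1. *If $v\in\operatorname{icr}(B-A)$, then $v$ is orthogonal to $B-A-v$. Moreover, the pair $(A,B-v)$, started at the same point, has von Neumann sequences $(a_n)_{n\ge1}$ and $(b_n-v)_{n\ge1}$.*

*Proof.* For $y\in B-A$, both points $v\pm t(y-v)$ lie in $B-A$ when $t>0$ is small. Kolmogorov's criterion gives $\langle v,y-v\rangle=0$. Hence $\langle v,\cdot\rangle$ is constant on $A$ and on $B$. For each $z\in X$, it follows that $\|z-(b-v)\|^2-\|z-b\|^2$ does not depend on $b\in B$, and that $\|z-v-a\|^2-\|z-a\|^2$ does not depend on $a\in A$. Thus $P_{B-v}z=P_Bz-v$ and $P_A(z-v)=P_Az$. □

It costs nothing to continue with $N$ sets.

DEFINITION 2.2. Let $C_1,\dots,C_N$ be closed convex sets with intersection $C\neq\emptyset$. We call them *facially reduced* if, for every $i$ and every $y\in C_i$, there are $y'\in C_i$ and $\lambda\in\,]0,1]$ with $\lambda y+(1-\lambda)y'\in C$.

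In other words, $C$ lies in no proper face, closed or not, of any $C_i$. The name alludes to the facial reduction of Borwein and Wolkowicz [8].

LEMMA 2.3. *Suppose $0\in C$. Then the following are equivalent:*

(i) *$C_1,\dots,C_N$ are facially reduced.*

(ii) *$C_i\subseteq\operatorname{cone}C-\operatorname{cone}C_i$ for every $i$.*

(iii) *For every $R>0$ there is $t>0$ with this property: whenever $y_i\in C_i\cap RB_X$ for $i=1,\dots,N$, there is one point $c\in C\cap B_X$ such that $c-ty_i\in C_i$ for all $i$.*

*If $N=2$, these conditions are equivalent to $0\in\operatorname{icr}(C_2-C_1)$.*

*Proof.* Clearly (i) implies (ii), and (iii) implies (ii).

'(ii)⟹(i)': Write $y=\alpha c-\beta y'$ with $\alpha,\beta\ge0$, $c\in C$, $y'\in C_i$. Put $\lambda:=1/(2+\alpha+\beta)$. Then $\lambda y+\lambda\beta y'=\lambda\alpha c\in C$, and $\lambda\beta y'\in(1-\lambda)C_i$.

'(ii)⟹(iii)': Let $G$ consist of all $\mathbf y\in X^N$ for which some $c\in C\cap B_X$ satisfies $c-y_i\in C_i$ for all $i$. The set $G$ is convex, and it is closed because $C\cap B_X$ is weakly compact. Taking $c=0$ shows that $G\supseteq-\prod_iC_i$. Put $\mathbf K:=\prod_i(C_i\cap RB_X)$.

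*Claim 1:* $\mathbf K\subseteq\bigcup_{n\ge1}nG$.

Given $\mathbf y\in\mathbf K$, write $y_i=c_i-y_i'$ with $c_i\in\operatorname{cone}C$ and $y_i'\in\operatorname{cone}C_i$. Then $c:=\sum_ic_i\in\operatorname{cone}C$, and $c-y_i=y_i'+\sum_{j\ne i}c_j\in\operatorname{cone}C_i$. Now divide by a large $n$.

*Claim 2:* $t\mathbf K\subseteq G$ for some $t>0$.

By Baire's theorem, some $nG$ contains a relative neighbourhood of some $\mathbf z\in\mathbf K$. Since $\mathbf K$ is bounded and convex, there is $\lambda\in\,]0,1]$ with $(1-\lambda)\mathbf z+\lambda\mathbf K\subseteq nG$. Also $-(1-\lambda)\mathbf z\in G$. Adding gives $\lambda\mathbf K\subseteq(n+1)G$. This proves Claim 2, which is (iii).

Finally, let $N=2$. The cone $\operatorname{cone}(C_2-C_1)=\operatorname{cone}C_2-\operatorname{cone}C_1$ is a subspace if and only if
$$C_1\subseteq\operatorname{cone}C_2-\operatorname{cone}C_1\quad\text{and}\quad C_2\subseteq\operatorname{cone}C_1-\operatorname{cone}C_2 .$$
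These inclusions follow from (ii). Conversely, if $y=p-q\in C_1$ with $p\in\operatorname{cone}C_2$ and $q\in\operatorname{cone}C_1$, then $p=y+q\in\operatorname{cone}C_1\cap\operatorname{cone}C_2=\operatorname{cone}C$. The same argument applies to $C_2$, so (ii) holds. □

REMARK 2.4. Quasi-symmetry about $0$ is the case of (iii) in which $c$ can always be taken to be $0$. The passage from pointwise to uniform quasi-symmetry is known; compare [7]. In (iii), the point $c$ may vary with $(y_i)$.

## 3. Fejér Monotonicity and Norm Convergence

Write $P_i:=P_{C_i}$, fix $\eta>0$, and consider the iteration
$$x_{k+1}:=x_k-\sum_{i=1}^N\lambda_{k,i}(x_k-P_ix_k),\qquad\lambda_{k,i}\ge0,\quad\sum_{i=1}^N\lambda_{k,i}\le2-\eta. \tag{1}$$
Put
$$u_{k,i}:=\lambda_{k,i}(x_k-P_ix_k),\qquad\varepsilon_k^2:=\sum_i\lambda_{k,i}d^2(x_k,C_i),\qquad r_k:=\max_id(x_k,C_i).$$
By Cauchy–Schwarz, $\big(\sum_i\|u_{k,i}\|\big)^2\le(2-\eta)\varepsilon_k^2$. Expanding the square therefore gives, for $c\in C$,
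$$\|x_k-c\|^2-\|x_{k+1}-c\|^2\ \ge\ 2\sum_i\langle u_{k,i},P_ix_k-c\rangle+\eta\,\varepsilon_k^2. \tag{2}$$
Every term on the right is nonnegative. So if $C\neq\emptyset$, then $(x_k)$ is *Fejér monotone* with respect to $C$, that is, $\|x_k-c\|$ is nonincreasing for each $c\in C$. Moreover, $\sum_k\varepsilon_k^2<\infty$.

THEOREM 3.1. *Suppose $C_1,\dots,C_N$ are facially reduced and $(x_k)$ is given by (1). If $\liminf_m\sqrt m\,r_m=0$, then $(x_k)$ converges in norm to a point of $C$.*

*Proof.* Choose an infinite set $J$ of indices along which $\sqrt m\,r_m\to0$ and $x_m$ converges weakly. The weak limit lies in $C$, because distance functions are weakly lower semicontinuous. After a translation, we may assume that it is $0$. Put $L:=\lim_k\|x_k\|^2$. We must show that $L=0$.

For $c\in C$, the nonincreasing sequence $\|x_k-c\|^2$ has limit $L+\|c\|^2$, as one sees along $J$. Consequently,
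$$2\langle x_k,c\rangle\le\|x_k\|^2-L\quad\text{for all }k,\qquad\text{and}\qquad\lim_k\langle x_k,c\rangle=0. \tag{3}$$

Since $\|P_ix_m\|\le\|x_0\|$, Lemma 2.3(iii) provides $t>0$ and points $c_m\in C\cap B_X$ with $c_m-tP_ix_m\in C_i$ for all $m$ and $i$. Shrinking $J$, we may assume that $c_m\rightharpoonup\bar c\in C$ along $J$. Kolmogorov's criterion yields $\langle u_{k,i},c_m-tP_ix_m\rangle\le\langle u_{k,i},P_ix_k\rangle$, and hence
$$\langle u_{k,i},c_m-tx_m\rangle\le\langle u_{k,i},P_ix_k\rangle+t\,r_m\|u_{k,i}\| .$$
Sum over $i$ and over $n\le k<m$. Using (2) with $c=0$, and Cauchy–Schwarz, we obtain
$$\langle x_n-x_m,\,c_m-tx_m\rangle\le\tfrac12\big(\|x_n\|^2-L\big)+t\,r_m\sqrt{2m}\,\Big(\sum_k\varepsilon_k^2\Big)^{1/2}.$$
The left side equals
$$\langle x_n,c_m\rangle-\langle x_m,c_m\rangle-t\langle x_n,x_m\rangle+t\|x_m\|^2 .$$
The inequality in (3) holds uniformly in $c$, so $\limsup_m\langle x_m,c_m\rangle\le0$. Letting $m\to\infty$ in $J$ therefore gives
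$$\langle x_n,\bar c\rangle+tL\le\tfrac12\big(\|x_n\|^2-L\big).$$
Now let $n\to\infty$ and use the limit in (3). We conclude that $tL\le0$. □

THEOREM 3.2. *If $v\in\operatorname{icr}(B-A)$, then the von Neumann sequences converge in norm for every starting point.*

*Proof.* By Lemma 2.1, we may assume $v=0$. Then $A$, $B$ are facially reduced, by Lemma 2.3. The sequence $(x_k):=(b_0,a_1,b_1,a_2,\dots)$ has the form (1), with $r_k=\varepsilon_k$ for $k\ge1$. Thus $\sum r_k^2<\infty$, which forces $\liminf_m mr_m^2=0$. Apply Theorem 3.1. □

The next corollary parallels [2, Theorem 4.3(ii)].

COROLLARY 3.3. *Let $T:X\to Y$ be a continuous linear map between Hilbert spaces, and let $M\subseteq X$, $S\subseteq Y$ be closed and convex. If $0\in\operatorname{icr}(TM-S)$, then the von Neumann sequences of $(M,T^{-1}(S))$ converge in norm.*

*Proof.* We have $M-T^{-1}(S)=T^{-1}(TM-S)$. This set contains $0$ and generates the cone $T^{-1}(\operatorname{cone}(TM-S))$, which is a subspace. □

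REMARKS 3.4.

- If $p\in\operatorname{icr}A\cap\operatorname{icr}B$, then $\operatorname{cone}(B-A)=\operatorname{cone}(B-p)-\operatorname{cone}(A-p)$ is a subspace. So Theorem 3.2 covers subspaces and symmetric or quasi-symmetric sets, as well as all pairs in Fact 1.2. It also covers disjoint closed affine subspaces whose distance is attained.
- The device of estimating $\langle x_n-x_m,x_m\rangle$ along a subsequence with small residuals appears in Jones [11] and Sakai [17], and it is used in [7]. What is new here is the moving point $c_m$, which is controlled by the two halves of (3).

## 4. What the Difference Set Determines

Let $A_0$, $B_0$ be closed convex nonempty subsets of a Hilbert space $Y$. In this section, $D:=B_0-A_0$ and $v:=P_{\overline D}(0)$. Let $Z$ be a separable infinite-dimensional Hilbert space.

A *realization* of $D$ is a pair $(A,B)$ of closed convex subsets of $Y\times Z$ with
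$$B-A=D\times Z .$$
One example is $(A_0\times Z,B_0\times Z)$, which behaves just like $(A_0,B_0)$. Every realization has displacement vector $(v,0)$. This vector lies in $D\times Z$, in its intrinsic core, or in its relative interior exactly when $v$ has the corresponding position in $D$.

THEOREM 4.1. *Exactly one of the following four cases occurs.*

(i) *$v\in\operatorname{ri}D$. Then, for every realization and every starting point, the von Neumann sequences converge linearly.*

(ii) *$v\in\operatorname{icr}D\setminus\operatorname{ri}D$. Then they always converge in norm. However, for every sequence of positive numbers $\rho_n\to0$, there are a realization and a starting point such that $\|a_n-\lim a_k\|\ge\rho_n$ for all large $n$.*

(iii) *$v\in D\setminus\operatorname{icr}D$. Then they always converge weakly. However, for some realization and starting point, neither sequence converges in norm.*

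(iv) *$v\notin D$. Then they always tend to infinity in norm.*

Case (i) follows from Lemma 2.1 and Fact 1.2. The first assertion of (ii) is Theorem 3.2. The first assertion of (iii), and case (iv), are in Facts 1.1. It remains to construct the two realizations, which we do in Propositions 4.2 and 4.4. In both, we translate $A_0$ and $B_0$ by the same vector so that
$$0\in A_0,\qquad v\in B_0 .$$

The first construction borrows Hundal's idea [10] of lifting a weakly null curve to rapidly decreasing heights. We use the Gaussian curve of Bauschke and Tung [5, 6]. Since $D$ is arbitrary, the orbit cannot be computed, and we steer it by Fejér monotonicity instead.

PROPOSITION 4.2. *If $v\in D\setminus\operatorname{icr}D$, then some realization has von Neumann sequences that do not converge in norm. It can be chosen so that $A$ and $B$ project onto $A_0$ and $B_0$ in $Y$.*

*Proof.* The cone $\operatorname{cone}(D-v)=\operatorname{cone}(B_0-v)-\operatorname{cone}A_0$ is not a subspace, so it fails to contain $-(B_0-v)$ or fails to contain $A_0$. Interchanging the two sets, and translating again, interchanges these alternatives and only shifts the alternating sequence. So we may assume that there is $w\in B_0-v$ with
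$$v-\tau w\notin D\qquad\text{for every }\tau>0. \tag{4}$$

Identify $Z$ with $L_2(\mathbb R)$, and put $u(s):=(4/\pi)^{1/4}e^{-2(\,\cdot\,-s)^2}$. Then $\langle u(s),u(s')\rangle=e^{-(s-s')^2}$, and $u(s)\rightharpoonup0$ as $s\to\infty$. Define
$$u_j:=u\Big(\frac14\sum_{1\le i<j}\frac1i\Big),\qquad\delta_j:=\frac1{16j^2},\qquad S_j:=\overline{\operatorname{conv}}\big(\{0\}\cup\{u_i:i\ge j\}\big)\qquad(j\ge1).$$
The $u_j$ are unit vectors that tend weakly to $0$. The number $\langle u_i,u_j-u_{j+1}\rangle$ equals $1-e^{-\delta_j}$ for $i=j$ and is negative for $i>j$. Hence
$$\langle z,u_j-u_{j+1}\rangle\le\delta_j\qquad(z\in S_j). \tag{5}$$

Let $A:=A_0\times Z$ and $e_j:=(0,u_j)\in A$. For $h=(h_i)_{i\ge1}$ with entries in $[0,1]$, let
$$B(h):=\overline{\operatorname{conv}}\Big((B_0\times\{0\})\cup\{(v+h_iw,u_i):i\ge1\}\Big).$$
Since $B_0\times\{0\}\subseteq B(h)\subseteq B_0\times Z$, the pair $(A,B(h))$ is a realization that projects onto $(A_0,B_0)$. Let $(a_n(h))$ be its von Neumann sequence started at $e_1$, and let $E(h):=A\cap(B(h)-(v,0))$.

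*Claim 1:* For each $n$, the map $h\mapsto a_n(h)$ is continuous for the supremum norm.

The Hausdorff distance between $B(h)$ and $B(h')$ is at most $\delta:=\|w\|\,\|h-h'\|_\infty$. Let $p$, $p'$ be the projections of a point $x$ onto these sets. Kolmogorov's criterion gives
$$\langle x-p,p'-p\rangle\le\delta\|x-p\|,\qquad\langle x-p',p-p'\rangle\le\delta\|x-p'\| .$$
Adding, we get $\|p-p'\|^2\le2\delta\|x-(v,0)\|$. Claim 1 follows by induction on $n$.

*Claim 2:* If $h_i>0$ for $i<j$ and $h_i=0$ for $i\ge j$, then $e_j\in E(h)\subseteq Y\times S_j$.

We have $e_j\in E(h)$ because $(v,u_j)\in B(h)$. Now let $(a,z)\in E(h)$. Then $a\in A_0$, and $(a+v,z)$ is the limit of a sequence of convex combinations
$$\lambda_0(b,0)+\sum_{i\ge1}\lambda_i(v+h_iw,u_i),\qquad b\in B_0 .$$
Along a subsequence, $\lambda_i\to\bar\lambda_i$ for $1\le i<j$. Put $\tau:=\sum_{1\le i<j}\bar\lambda_ih_i$. The points $v+\lambda_0(b-v)$ lie in $B_0$ and converge to $a+v-\tau w$. Hence $v-\tau w\in D$, and (4) forces $\tau=0$. Thus every $\bar\lambda_i$ vanishes, and $z=\lim\sum_{i\ge j}\lambda_iu_i\in S_j$. Claim 2 is proved.

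Put $\beta_j:=\frac14+2\sum_{i<j}\delta_i$, so that $\beta_j<\frac14+\frac{\pi^2}{48}<\frac12$. We choose inductively integers $1=n_1<n_2<\cdots$ and numbers $1=:h_0\ge h_1\ge h_2\ge\cdots>0$ such that, with $h^j:=(h_1,\dots,h_{j-1},0,0,\dots)$,
$$\|a_{n_j}(h^j)-e_j\|^2<\beta_j. \tag{6}$$
This holds for $j=1$, since $a_1=e_1$. Suppose it holds for $j$. By Claim 2, $e_j$ is a fixed point of the nonexpansive map $P_AP_{B(h^j)}$. So $\|a_n(h^j)-e_j\|$ is nonincreasing in $n$. By Facts 1.1(iii) and Claim 2, $a_n(h^j)$ converges weakly to a point of $Y\times S_j$. Therefore, by (5),
$$\|a_n(h^j)-e_{j+1}\|^2=\|a_n(h^j)-e_j\|^2+2\langle a_n(h^j),e_j-e_{j+1}\rangle<\beta_j+2\delta_j=\beta_{j+1}$$
for all large $n$. Let $n_{j+1}>n_j$ be such an $n$. By Claim 1, there is $h_j\in\,]0,h_{j-1}]$ such that
$$\|a_{n_{j+1}}(h')-e_{j+1}\|^2<\beta_{j+1}\qquad\text{whenever }\|h'-h^j\|_\infty\le h_j. \tag{7}$$
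Taking $h'=h^{j+1}$ completes the induction.

The full sequence $h=(h_i)_{i\ge1}$ satisfies $\|h-h^j\|_\infty=h_j$ for every $j$. So (7) gives $\|a_{n_j}(h)-e_j\|^2<\frac12$ for all $j$. If $a_n(h)$ converged in norm to a point $a$, these numbers would tend to $\|a\|^2+1$, since the unit vectors $e_j$ tend weakly to $0$. This is impossible. By Facts 1.1(i), the companion sequence $(b_n)$ does not converge in norm either. □

For the second construction, we need directions in which a convex set is very thin and has width comparable to its central chord. The dyadic decomposition below is in the spirit of real interpolation [13].

LEMMA 4.3. *Let $K\subseteq B_Y$ be a closed convex symmetric nonempty set whose span is not closed. For every $\varepsilon>0$, there is $w\in K$ with*
$$0<\|w\|\le\varepsilon\qquad\text{and}\qquad\sigma_K(w)\le144\|w\|^2 .$$

*Proof.* Write $\sigma:=\sigma_K$, which is a seminorm, and put $\eta:=\min\{\varepsilon^2,1/144\}$. The set $K$ contains no ball of $\overline{\operatorname{span}}\,K$ centred at $0$. By separation, there is a unit vector $y\in\overline{\operatorname{span}}\,K$ with $\sigma(y)\le\eta$. For $k\in\mathbb Z$, define
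$$y_k:=P_{2^kK}\,y,\qquad p_k:=y_{k+1}-y_k\in3\cdot2^kK,\qquad g_k:=\langle y-y_k,y_k\rangle .$$
Kolmogorov's criterion gives $g_k=2^k\sigma(y-y_k)\ge0$. Hence $\|y_k\|^2\le\langle y,y_k\rangle\le2^k\eta$, and so $\|p_k\|^2\le6\cdot2^k\eta$. Also, $y_k\to0$ as $k\to-\infty$, and $y_k\to y$ as $k\to\infty$. Telescoping $\|y-y_k\|^2$ therefore yields
$$1=\sum_{k\in\mathbb Z}\big(\|p_k\|^2+2\langle p_k,y-y_{k+1}\rangle\big). \tag{8}$$

On the one hand,
$$\langle p_k,y-y_{k+1}\rangle\ge g_{k+1}-2^k\sigma(y-y_{k+1})=\tfrac12g_{k+1},$$
so (8) implies $\sum_k g_k\le1$. On the other hand,
$$y-y_{k+1}=p_{k+1}+p_{k+2}+p_{k+3}+(y-y_{k+4}),\qquad2\langle p_k,y-y_{k+4}\rangle\le\tfrac38g_{k+4}.$$
So (8) implies $1\le7\sum_k\|p_k\|^2+\frac38$, and thus $\sum_k\|p_k\|^2>\frac1{12}$. The terms with $k<0$ contribute at most $6\eta\le\frac1{24}$. Hence
$$\sum_{k\ge0}\|p_k\|^2>\frac1{24}\ge\frac1{48}\sum_{k\ge0}(g_k+g_{k+1}).$$
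Consequently, for some $k\ge0$,
$$48\|p_k\|^2>g_k+g_{k+1}\ge2^k\sigma(p_k).$$
The vector $w:=p_k/(3\cdot2^k)\in K$ is nonzero, and it satisfies $\sigma(w)\le144\|w\|^2$ and $\|w\|^2\le\eta$. □

PROPOSITION 4.4. *Suppose $v\in\operatorname{icr}D\setminus\operatorname{ri}D$ and $0<\rho_n\to0$. Then there are a realization and a starting point such that $a_n\to0$ and $\|a_n\|\ge\rho_n$ for all large $n$.*

*Proof.* The set $V:=\operatorname{cone}(D-v)$ is a subspace, and $v\perp V$ by Lemma 2.1. Define
$$M:=\{(b-a,s)\in Y\times\mathbb R:\ a\in A_0,\ b\in B_0,\ \|a\|\le1+s\},$$
$$K:=\{w\in B_Y:\ (v+w,0)\in M\text{ and }(v-w,0)\in M\}.$$
The set $M$ is convex, it is closed by weak compactness of balls, and it projects onto $D$. The set $K$ is closed, convex and symmetric, and $K\subseteq D-v$. If $y\in D$, then $(v+t(y-v),0)\in M$ for small $t>0$. Since $V$ is a subspace, it follows that $V=\bigcup_n nK$. If $V$ were closed, Baire's theorem would make $K$ a neighbourhood of $0$ in $V$, so that $v\in\operatorname{ri}D$. Thus $V$ is not closed.

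Let $\gamma:=290$ and $\alpha_j:=(2\gamma)^{-j}$. Choose integers $m_1<m_2<\cdots$ with $\rho_n\le\alpha_j/2$ for $n\ge m_j$. Then choose $\varepsilon_j>0$ with $(1+\gamma^{2j}\varepsilon_j^2)^{m_{j+1}}\le2$.

*Claim:* There are pairwise orthogonal vectors $w_j\in K$ with
$$0<\|w_j\|\le\varepsilon_j,\qquad\sigma_K(w_j)\le144\cdot145^{j-1}\|w_j\|^2 .$$

Suppose $w_1,\dots,w_{j-1}$ have been found, and let $K_j:=K\cap\{w_1,\dots,w_{j-1}\}^\perp$. The space $V$ is the orthogonal sum of $\operatorname{span}K_j$ and $\operatorname{span}\{w_1,\dots,w_{j-1}\}$, so $\operatorname{span}K_j$ is not closed. Let $w_j$ be given by Lemma 4.3 for $K_j$ and $\varepsilon_j$. For $y\in K$,
$$y-\sum_{i<j}\frac{\langle y,w_i\rangle}{\|w_i\|^2}w_i\ \in\ \Big(1+144\sum_{i<j}145^{i-1}\Big)K_j=145^{j-1}K_j .$$
Hence $\sigma_K(w_j)\le145^{j-1}\sigma_{K_j}(w_j)$, and the Claim follows.

Identify $Z$ with $\mathbb R\times\ell_2$, and define
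$$A:=\{0\}\times Z,$$
$$B:=\big\{(v+w,s,\zeta):\ (v+w,s)\in M,\ \ \langle w,w_j\rangle=\gamma^j\|w_j\|^2\zeta_j\text{ for all }j\big\}.$$
Both sets are closed and convex. If $v+w\in D$, then $w\in nK$ for some $n$. By the Claim, the numbers $\zeta_j$ determined by the equations satisfy $|\zeta_j|\le n2^{-j}$, so $\zeta\in\ell_2$. Hence $B$ projects onto $D$, and $(A,B)$ is a realization.

Put $\theta_j:=\gamma^j\|w_j\|>0$. Consider $a=(0,0,z)$ with $|z_j|\le\alpha_j$ for all $j$. By Bessel's inequality and $v\perp V$, the squared distance from $a$ to a point $(v+w,s,\zeta)\in B$ is at least
$$\|v\|^2+\sum_j\big(\theta_j^2\zeta_j^2+(\zeta_j-z_j)^2\big).$$
This bound is smallest for $\zeta_j=z_j/(1+\theta_j^2)$. For this $\zeta$, it is attained with $s=0$ and $w=\sum_j\gamma^j\zeta_jw_j$. The resulting point does lie in $B$, because $\sum_j\gamma^j|\zeta_j|\le1$ and hence $w\in K$. Thus $P_AP_B$ divides the $j$th coordinate of $z$ by $1+\theta_j^2$.

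Starting at $(0,0,(\alpha_j)_j)$, we obtain
$$a_n=\Big(0,\,0,\,\big(\alpha_j(1+\theta_j^2)^{1-n}\big)_j\Big)\longrightarrow0 .$$
For $m_j\le n<m_{j+1}$, the $j$th coordinate shows that $\|a_n\|\ge\alpha_j/2\ge\rho_n$. □

This completes the proof of Theorem 4.1. As one consequence, the cone generated by $B-A$ cannot be replaced by its closure in Theorem 3.2.

COROLLARY 4.5. *There are intersecting closed convex sets $A$, $B$ in a separable Hilbert space such that $\operatorname{cone}(B-A)$ is dense, while some von Neumann sequences do not converge in norm.*

*Proof.* Take $Y=\ell_2$, $A_0=\{0\}$ and $B_0=\{y:y_k\ge-2^{-k}\text{ for all }k\}$. Then $v=0$, and $\operatorname{cone}D$ contains all finitely supported sequences. It contains $(1/k)_k$ but not $(-1/k)_k$. So Theorem 4.1(iii) applies. □

REMARKS 4.6.

- Theorem 4.1 is a converse to Fact 1.2: if any one rate of convergence, however slow, is guaranteed for all realizations of $D$, then $v\in\operatorname{ri}D$ and the convergence is linear.
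- The theorem concerns all realizations at once. An individual pair may behave better, for instance because of compactness. The factor $Z$ cannot be omitted, as the case $\dim Y<\infty$ shows.
- In [2, Remarks 4.7], it is noted that the interiority argument is confined to intersecting sets. Theorem 4.1 includes disjoint sets. If $v\ne0$ lies in $D$, and $D$ is not contained in the hyperplane $v+v^\perp$, then case (iii) occurs, by Lemma 2.1.
- For two subspaces with nonclosed sum, arbitrarily slow convergence is due to Bauschke, Deutsch and Hundal [4]. Examples of merely weak convergence are known for particular pairs, including disjoint ones [10, 12, 15]. Propositions 4.2 and 4.4 produce these phenomena for *every* difference set that fails the corresponding condition.

## 5. An Example in Hilbert Lattices

Theorem 3.2 yields a version of von Neumann's theorem with nonnegativity constraints.

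THEOREM 5.1. *Let $X$ be a Hilbert lattice with positive cone $X^+$. Let $K$, $L$ be closed subspaces such that every element of $X^+$ is dominated by an element of $K\cap L$. Then the von Neumann sequences of $A:=K\cap X^+$ and $B:=L\cap X^+$ converge in norm.*

*Proof.* Given $a\in A$, choose $c\in K\cap L$ with $c\ge a$. Then $c-a\in A$ and $\frac12a+\frac12(c-a)\in A\cap B$. The same argument applies to $B$. So the pair is facially reduced, and Lemma 2.3 and Theorem 3.2 apply. □

EXAMPLE 5.2. *Let $K_0$, $L_0$ be closed subspaces of $\ell_2$ with nonclosed sum. In $\ell_2\times\ell_2$, let*
$$A:=\{(p,q):p,q\ge0,\ p-q\in K_0\},\qquad B:=\{(p,q):p,q\ge0,\ p-q\in L_0\}.$$
*Then the von Neumann sequences converge in norm. However, $\operatorname{icr}A=\operatorname{icr}B=\emptyset$, and the pair is not boundedly regular: there is a bounded sequence whose distances to $A$ and $B$ tend to $0$, while its distance to $A\cap B$ does not.*

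*Proof.* A point $(p,q)\ge0$ is dominated by $(p+q,p+q)$, so Theorem 5.1 applies.

Given $(p,q)\in A$, choose $r\in\ell_2^+$ that is not dominated by any multiple of $p$. Then $(p,q)+(r,r)\in A$, but $(p,q)-t(r,r)\notin A$ for every $t>0$. Thus $\operatorname{icr}A=\emptyset$, and likewise $\operatorname{icr}B=\emptyset$.

Since $K_0+L_0$ is not closed, the angle between $K_0$ and $L_0$ is zero [2, Fact 4.9 and Lemma 4.10]. So there are unit vectors $k_n\in K_0\cap(K_0\cap L_0)^\perp$ and vectors $l_n\in L_0$ with $k_n-l_n\to0$. The unit vectors $x_n:=(k_n^+,k_n^-)$ lie in $A$, and $d(x_n,B)\le\sqrt2\,\|k_n-l_n\|\to0$. But every $(p,q)\in A\cap B$ satisfies
$$1\le\|k_n-(p-q)\|\le\sqrt2\,\|x_n-(p,q)\| .\qquad\square$$

Hence neither the quasi-symmetry theorem of [7] nor the regularity theorems of [2, Sections 3 and 4] apply to this pair.

## 6. Finitely Many Sets

Let $C_1,\dots,C_N$ be closed convex sets with intersection $C\neq\emptyset$. Following Pierra [16], let $\mathbf A$ be the diagonal of $X^N$, and let $\mathbf B:=\prod_iC_i$. In [2, Theorem 6.3], the condition $0\in\operatorname{ri}(\mathbf B-\mathbf A)$ gives linear convergence of averaged projections. The algebraic condition gives norm convergence for a range of methods.

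THEOREM 6.1. *We have $0\in\operatorname{icr}(\mathbf B-\mathbf A)$ if and only if $C_1,\dots,C_N$ are facially reduced. In that case, the iteration (1) converges in norm to a point of $C$ under each of the following controls.*

(i) *Intermittent: there are $p\ge1$ and $\mu>0$ such that, for each $i$, any $p$ consecutive indices include a $k$ with $\lambda_{k,i}\ge\mu$. This covers cyclic and averaged projections.*

(ii) *Remotest: $x_{k+1}$ is the projection of $x_k$ onto a set $C_i$ farthest from $x_k$.*

(iii) *Random: $x_{k+1}=P_{i_k}x_k$, where the $i_k$ are independent and take each value with probability at least $\mu>0$. Here the convergence is almost sure.*

*Proof.* Assume $0\in C$, and apply Lemma 2.3 to the pair $(\mathbf A,\mathbf B)$. Condition (ii) of that lemma is trivial for the subspace $\mathbf A$. For $\mathbf B$, it says that for every $\mathbf y\in\mathbf B$ there is $c\in\operatorname{cone}C$ with $c-y_i\in\operatorname{cone}C_i$ for all $i$. This statement follows from condition (iii) of the lemma for $C_1,\dots,C_N$, and it implies condition (ii) for these sets. The equivalence is proved.

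By Theorem 3.1, it now suffices to show $\sum r_m^2<\infty$. Recall that $\sum\varepsilon_k^2\le\|x_0\|^2/\eta$ by (2), and that $\|x_{k+1}-x_k\|\le\sqrt2\,\varepsilon_k$. In case (i), the triangle inequality gives
$$r_m\le\big(\sqrt2+\mu^{-1/2}\big)\sum_{k=m}^{m+p-1}\varepsilon_k .$$
In case (ii), $r_m=\varepsilon_m$. In case (iii), $\mu\,\mathbb E\,r_m^2\le\mathbb E\,\varepsilon_m^2$, so $\sum r_m^2$ has finite expectation. □

REMARK 6.2. Case (i) contains the norm convergence theorems of Halperin [9] and Sakai [17] for cyclic and quasi-periodic projections onto subspaces. It also contains the theorem of Borodin and Kopecká [7, Corollary 1.1] on cyclic projections onto finitely many quasi-symmetric sets. Their results on infinite families are not covered here.
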